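# Private and Representative k-Median Clustering for Data Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a data set should (a) contain a prescribed number of representatives from each demographic group and (b) contain no representative that stands for only a few points. Angelidakis, Kurpisz, Sering, and Zenklusen showed how to meet both requirements for the k-Center objective. They transfer points between clusters along a forest, and their analysis relies on the fact that k-Center does not count how many points move.

We ask whether both requirements can still be met when every moved point is paid for, that is, for the k-Median objective. We answer this with an algorithm that

(i) satisfies all group quotas and all cluster size bounds exactly,
(ii) has a constant approximation factor in every metric space, for any number of groups, and
(iii) is deterministic and runs in polynomial time.

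## 1. Introduction

Clustering is a standard way to summarize data: the centers form the summary, and each center speaks for the points assigned to it. Such a summary can mislead if a demographic group gets too few centers, or if some centers speak for almost nobody. Angelidakis, Kurpisz, Sering, and Zenklusen (2022) addressed both problems in one model, *Private Representative k-Center*, and gave a 15-approximation for it.

Their central objects are *transfer forests* and *backbones*. Suppose every center needs $L$ points. Following an idea of An et al. (2015), they pass the remainders of the cluster sizes modulo $L$ along a forest of short edges. The result is a backbone, which says how many centers each region can support. The quotas are then met by a flow computation.

For k-Center, moving $L-1$ points across every edge of the forest is no worse than moving one point across one edge. For a sum of distances, it can cost far more than an optimal solution. This raises the question studied here: *are there transfer forests and backbones whose total cost is within a constant factor of the optimum?*

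### 1.1. Towards Private and Representative k-Median

Each requirement is well understood on its own. Constant-factor approximations are known for k-Median with a matroid constraint (Krishnaswamy et al., 2011) and with lower and upper group quotas (Hotegni, Mahabadi, and Vakilian, 2023). They are also known with lower bounds on cluster sizes, for facility location (Svitkina, 2010) and for k-Median (Han et al., 2020). The latter algorithms may close centers that attract too few points, which a lower quota forbids.

**Definition 1.1** (Priv-Rep-kM). The input consists of a finite metric space $(X,d)$, a partition of $X$ into groups $X_1,\dots,X_\gamma$, integers $k,L\ge1$, and integers $0\le a_i\le b_i$ for $i\in[\gamma]$. We seek centers $C\subseteq X$ and an assignment $\phi:X\to C$ with

(1) $|C|\le k$,

(2) $a_i\le|C\cap X_i|\le b_i$ for all $i\in[\gamma]$, and

(3) $|\phi^{-1}(c)|\ge L$ for all $c\in C$,

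that minimize $\sum_{p\in X}d(p,\phi(p))$.

Already with one group, $a_1=k$, and $L=|X|/k$, this is k-Median with clusters of equal size. The natural LP has an unbounded gap: given two distant clouds of $3L/2$ points each and $a_1=k=3$, it opens $3/2$ centers in each cloud.

Gaps of this kind are familiar from capacitated k-Median. There, the known constant-factor algorithms violate the capacities or the number of centers (Li, 2017; Dai and Li, 2026). Without violation, the best published factor is $O(\log k)$, obtained by tree embeddings (Adamczyk et al., 2019; see the account of Dai and Li, 2026). We know of no published constant factor for Priv-Rep-kM.

### 1.2. Our results

**Theorem 1.2.** *There is a deterministic polynomial-time $O(1)$-approximation algorithm for* Priv-Rep-kM.

The factor is an absolute constant, independent of $k$, $L$, $\gamma$, and the metric. It is large, and the algorithm uses the ellipsoid method, so we make no claim of practical speed.

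### 1.3. Basic terminology and notation

We assume that the instance is feasible and that $|X|\ge2$. By trying all values, we may require $|C|=k$. Let $\Delta$ and $d_{\min}$ be the largest and the smallest positive distance. Balls $B(p,r)$ are closed. We write $\xi(S)=\sum_{p\in S}\xi_p$ and $t^+=\max\{t,0\}$.

A *flow* $f$ gives a real value to each (arbitrarily oriented) edge of a graph, and $\operatorname{div}f$ is its net outflow. The set of edges leaving $S$ is $\delta(S)$. If $\xi(X)=0$, then $\|\xi\|$ is the least cost $\sum_e d_e|f_e|$ of a flow in the complete graph on $X$ with $\operatorname{div}f=\xi$.

We measure mass in units of $L$ points, so every point has supply $s_p=1/L$. For $m\in\mathbb Z^X$ with $m(X)=k$, the cost of supplying $m$ is
$$T(m)=\min\{\|s-m-\omega\| : \omega\ge0,\ \omega(X)=s(X)-k\}.$$

Let $\operatorname{def}(t,\beta)$ be the function that equals $(t-\beta)^+$ at integers $t$ and is linear in $t$ between consecutive integers. It is convex in $t$ and 1-Lipschitz in each argument.

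For $w\in\mathbb R^X_{\ge0}$, let $\operatorname{rad}_w(p,\tau)$ be the least $r$ with $w(B(p,r))\ge\tau$, or $\Delta$ if there is none. It is 1-Lipschitz in $p$.

## 2. Overview of our approach

We first separate the cost of privacy from the cost of covering the points.

**Observation 2.1.** For any $k$ centers $C$, one can compute an assignment satisfying (3) of cost at most $L\cdot T(\mathbf 1_C)+\sum_p d(p,C)$. Moreover, $T(m)\le T(m')+\|m-m'\|$.

Indeed, an integral optimal transportation plan gives $L$ points to each center at cost at most $L\cdot T(\mathbf 1_C)$, and all other points go to their nearest center. The second claim is the triangle inequality.

The natural LP has opening variables $y_i$ and assignment variables $z_{ip}$:
$$\sum_i z_{ip}=1,\quad 0\le z_{ip}\le y_i\le1,\quad \sum_p z_{ip}\ge Ly_i,\quad y(X)=k,\quad a_j\le y(X_j)\le b_j .$$
From a solution $(y,z)$ we derive edge weights $x$, a flow $f$, and the *slack* $w$:
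$$x_{pq}=\frac{z_{qp}+z_{pq}}L,\qquad f_{p\to q}=\frac{z_{qp}-z_{pq}}L,\qquad w_i=\frac1L\sum_p z_{ip}-y_i .$$
They satisfy
$$|f|\le x,\qquad w\ge0,\qquad s-\operatorname{div}f=y+w. \tag{2.1}$$
The LP cost is $LD$, where $D=\sum_e x_ed_e$. Stars, as in $x^*,f^*,w^*,y^*$, denote these quantities for an integral solution.

We use the round-or-cut method (Carr et al., 2000; An, Singh, and Svensson, 2017). To *test* a linear inequality that is valid for all integral solutions means to evaluate it at $(y,z)$, and to stop and return it if it is violated. For instance, for any $S\subseteq X$ we can test
$$\operatorname{def}(y(S),s(S))\le x(\delta(S)), \tag{2.2}$$
using the linear piece of the left side at $y(S)$. Validity follows from (2.1) and convexity. This is a mixed-integer rounding inequality, close to the rectangle inequalities of Li (2017). All statements in Sections 3–5 assume that their polynomially many tests pass.

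Our backbones leave some rounding decisions open, so that the quotas can influence them.

**Definition 2.2** (backbone). A *backbone* $(y',\mathcal L,\Phi)$ consists of a vector $y'\in\mathbb R^X$ with $y'(X)=k$, a laminar family $\mathcal L$ containing $X$ and all singletons, and an affine function $\Phi$. We require $T(m)\le\Phi(m)$ for every $m\in\mathbb Z^X$ such that
$$\lfloor y'(S)\rfloor\le m(S)\le\lceil y'(S)\rceil\quad\text{for all }S\in\mathcal L .$$
Entries of $y'$ and $m$ may be negative.

**Theorem 2.3.** *Given an LP solution $(y,z)$, one can find in polynomial time either a violated valid inequality or a backbone with $\|y-y'\|+\Phi(y')=O(D)$.*

**Lemma 2.4.** *Given an LP solution and such a backbone, one can find in polynomial time a* Priv-Rep-kM *solution of cost $O(LD)$.*

*Proof of Theorem 1.2.* Guess $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among polynomially many values. Run the ellipsoid method on the convex hull of the integral solutions of cost at most $\Gamma$. With a separation oracle, it decides in polynomial time whether this polytope is empty (Grötschel, Lovász, and Schrijver, 1988, Chapter 6).

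For each query, check the LP constraints and $LD\le\Gamma$, and then apply Theorem 2.3. If every query were answered by a violated inequality, the run would be indistinguishable from a run on the empty polytope. So some query yields a backbone, and Lemma 2.4 gives a solution of cost $O(\Gamma)$. ∎

**Organization of remaining sections.** Section 3 shows that the fractional parts of $y$ are cheap to remove wherever $x$ and $w$ are sparse. Section 4 constructs a transfer forest of length $O(D)$ that takes care of the other regions. Section 5 combines the two to prove Theorem 2.3, and Section 6 proves Lemma 2.4.

## 3. Routing remainders through sparse regions

We begin by showing that a thinly spread supply does little to help with integral demands.

**Lemma 3.1.** *Let $(S,d)$ be a finite metric space and let $\rho:S\to\mathbb R_{\ge0}$ be $\frac14$-Lipschitz. Define*
$$M(\xi)=\max\{\langle\pi,\xi\rangle: 0\le\pi\le\rho,\ \pi\text{ is 1-Lipschitz}\}.$$
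*Suppose $\lambda\ge0$ satisfies $\lambda(B(v,4\rho(v)))\le\frac14$ whenever $\rho(v)>0$. Then $M(m)\le2M(m-\lambda)$ for every $m\in\mathbb Z^S$.*

*Proof.* By flow duality and integrality, $M(m)$ is the optimum of the following problem. Each positive unit of $m$, say at $v$, is either paired with its own negative unit, say at $v'$, at cost $d(v,v')$, or left unpaired at cost $\rho(v)$. Fix an optimal solution, and let $\operatorname{cost}(v)$ be the cost of the positive units at $v$.

Choose an optimal $\pi$ with smallest sum. Complementary slackness gives $\pi(v)=\pi(v')+d(v,v')$ for every pair, and $\pi(v)=\rho(v)$ for every unpaired unit. We claim that
$$\pi(u)\le2\sum_{v\in B(u,2\rho(u))}\operatorname{cost}(v)\qquad\text{for all }u. \tag{3.1}$$

A *down step* goes from the positive to the negative end of a pair. An *up step* goes from $p$ to $q$ if $\pi(q)=\pi(p)+d(p,q)$. Call $p$ *terminal* if $\pi(p)=0$ or $p$ holds an unpaired positive unit. The set $A$ of points reachable from $u$ by such steps contains a terminal. Otherwise $m(A)\le0$, and lowering $\pi$ slightly on $A$ would keep it feasible and optimal.

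Follow a simple path from $u$ to a terminal, stopping early if it leaves $B(u,2\rho(u))$. Let $p$ be its last point, and let $P$ and $Q$ be the total lengths of its down and up steps. Then $\pi(u)=\pi(p)+P-Q$, and $P$ is at most the sum in (3.1).

- If $p$ lies in the ball, it is terminal, and even $\pi(p)+P$ is at most that sum.
- Otherwise $P+Q\ge d(u,p)>2\rho(u)$, so $\pi(u)\le\rho(u)+\frac14d(u,p)+2P-d(u,p)\le2P$.

This proves (3.1). Now if $\rho(u)>0$ and $d(u,v)\le2\rho(u)$, then $\rho(v)\ge\rho(u)/2$, and hence $u\in B(v,4\rho(v))$. Summing (3.1) with weights $\lambda_u$ therefore gives $\langle\pi,\lambda\rangle\le M(m)/2$. Thus $M(m-\lambda)\ge\langle\pi,m-\lambda\rangle\ge M(m)/2$. ∎

We apply this to *contracted graphs*. The nodes of such a graph $G$ are the parts of a partition of $X$. Its edges are the pairs of points in different parts, with their weights $x_e$ and arbitrary positive lengths $\ell_e$. Vectors on $X$ are summed over the parts, so (2.1) remains true.

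We regard each edge as a segment of length $\ell_e$ and density $x_e$, and call the points of these segments *positions*. Let $\nu$ be the resulting measure, and let $d_G$ and $B_G$ denote shortest-path distances and balls. For a node set $Z$, put $\nu[Z]=\sum x_e\ell_e$, summed over the edges with both ends in $Z$.

For a node $v$, let $n_v$ be an integer nearest to $y(v)$. Its *remainder* is $\sigma_v=y(v)-n_v$. Set $\kappa=2^{-15}$.

**Lemma 3.2.** *Let $Z$ be a set of nodes and let $H:Z\to\mathbb R_{\ge0}$ be 1-Lipschitz for $d_G$. Suppose that whenever $H(u)>0$,*
$$\nu(B_G(u,r))\le\kappa r\ \text{ for }0<r\le H(u),\qquad w(B_G(u,H(u)))\le\tfrac1{32}. \tag{3.2}$$
*Then, for $\tau\in\{\sigma,\,-\sigma-w\}$ and every $\pi$ with $0\le\pi\le H$ on $Z$ and $\pi=0$ elsewhere,*
$$\langle\pi,\tau\rangle\le O(1)\cdot\Big(\nu[Z]+\sum_{e=uv}x_e|\pi(u)-\pi(v)|\Big).$$
*The tests needed do not depend on $\pi$.*

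*Proof.* We first route as much as possible within a multiple of $x$, and then derive inequalities for what is left. An, Singh, and Svensson (2017) use a similar plan for capacitated facility location.

**Step 1: the unrouted mass.** Among flows with $|g|\le24x$, let $g$ minimize $\sum_{v\in Z}(\tau-\operatorname{div}g)_v^+$. Let $S$ be the set of nodes reachable in the residual graph from nodes of $Z$ where $\tau-\operatorname{div}g$ is positive. By optimality, $S\subseteq Z$, and $\tau-\operatorname{div}g$ is nonnegative on $S$ and nonpositive on $Z\setminus S$. All edges leaving $S$ are saturated outwards.

Let $g_S$ be the restriction of $g$ to the edges inside $S$. For $v\in S$, let $\partial_v$ be the $x$-weight of the edges from $v$ that leave $S$. On $S$ we have
$$\mu:=\tau-\operatorname{div}g_S\ge24\,\partial .$$
Also $\langle\pi,\tau\rangle\le\langle H,\mu\rangle+24\sum_{e=uv}x_e|\pi(u)-\pi(v)|$. It remains to prove $\langle H,\mu\rangle=O(\nu[Z])$. From now on, node vectors are restricted to $S$.

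**Step 2: valid inequalities.** Call $\rho$ *admissible* if it is $\frac14$-Lipschitz, $0\le\rho\le H/16$, and $\mu(B_G(v,4\rho(v)))\le\frac18$ whenever $\rho(v)>0$. For an edge $e=uv$ inside $S$, put $\ell^\rho_e=\min\{\ell_e,\rho(u)+\rho(v)\}$. We show that one test ensures
$$\langle\rho,\mu\rangle\le156\sum_{e\subseteq S}x_e\ell_e^\rho. \tag{3.3}$$

Consider any integral solution, and define $\partial^*$ from $x^*$ as $\partial$ was defined from $x$. Put
$$E=\sum_{e\subseteq S}(x^*_e+25x_e)\ell_e^\rho+\langle\rho,\partial+\partial^*\rangle .$$
For $\psi=f^*-f\pm g_S$ and every 1-Lipschitz $\pi'$ with $0\le\pi'\le\rho$, we have $|\langle\pi',\operatorname{div}\psi\rangle|\le E$. By (2.1), $y+w=y^*+w^*+\operatorname{div}(f^*-f)$.

Suppose first that $\tau=\sigma$. Set $m=y^*-n$ and $\lambda=\mu+w$. Then
$$\lambda=m+w^*+\operatorname{div}(f^*-f-g_S),$$
so $M(m-\lambda)\le E$. By admissibility and (3.2), Lemma 3.1 applies to $(S,d_G)$ and gives $\langle\rho,m\rangle\le M(m)\le2E$. Hence
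$$\langle\rho,\mu+w-w^*\rangle\le3E. \tag{3.4}$$

Suppose now that $\tau=-\sigma-w$. Set $m=n-y^*$ and $\lambda=\mu+w^*$, so that $\lambda=m-\operatorname{div}(f^*-f+g_S)$. Let
$$Q=\{v\in S:w^*(B_G(v,4\rho(v)))>\tfrac18\},\qquad \rho'=\min\{\rho,\tfrac14d_G(\cdot,Q)\}.$$
Lemma 3.1 applies to $\rho'$ and $\lambda$. As above, it gives $\langle\rho',\mu\rangle\le\langle\rho',\lambda\rangle\le3E$. If $\rho'(u)<\rho(u)$, then some $v\in Q$ has $d_G(u,v)<4\rho(u)$ and $\rho(v)\le2\rho(u)$, so $w^*(B_G(u,12\rho(u)))>\frac18$. Hence
$$\langle\rho,\mu\rangle\le3E+8\sum_u\mu_u\,\rho(u)\,w^*(B_G(u,12\rho(u))). \tag{3.5}$$

With the unstarred data fixed, (3.4) and (3.5) are linear inequalities in the integral solution, so we test the relevant one. At $(y,z)$, we have $3E\le78\sum x_e\ell^\rho_e+\frac14\langle\rho,\mu\rangle$ because $\mu\ge24\partial$. The last term of (3.5) is then at most $\frac14\langle\rho,\mu\rangle$ by (3.2). In both cases (3.3) follows.

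**Step 3: $H/16$ is admissible.** Let $u\in S$ with $H(u)>0$. Taking $r$ small in (3.2) gives $x(\delta(u))\le\kappa$. Test (2.2) for the part $u$. If $\theta$ is the fractional part of $y(u)$, this yields
$$\theta\,(1-\theta-w(u))^+=\operatorname{def}(y(u),y(u)+w(u))\le2\kappa.$$
So $|\sigma_u|\le2\theta(1-\theta)\le4\kappa+\frac1{16}$, and $\mu_u\le|\sigma_u|+w(u)+24\kappa<\frac18$.

Suppose $H/16$ is not admissible. Choose $u\in S$ with $H(u)>0$ and $r\le H(u)/4$ such that $\mu(B_G(u,r))>\frac18$, with $r$ as small as possible. We have just seen that $r>0$. Define
$$\rho(v)=\tfrac18\min\{r,\,(2r-d_G(u,v))^+\}.$$
If $\rho(v)>0$, then $H(v)>2r$ and $4\rho(v)\le r/2$. So $\rho$ is admissible by the minimality of $r$. Now (3.3) gives
$$r/64<156\,\nu(B_G(u,2r))\le312\kappa r,$$
a contradiction. Applying (3.3) to $\rho=H/16$ completes the proof. ∎

## 4. Constructing good transfer forests

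We now arrange for (3.2) to hold. Dense regions are joined by purchased edges and grown until their boundary is thin, as in the moat growing of Goemans and Williamson (1995). They are then contracted. The difficulty is to avoid paying for the same part of $x$ at every distance scale.

### 4.1. The construction

Put $h(p)=\operatorname{rad}_w(p,\frac1{32})$. Add a root $o$ to the complete graph on $X$, with an edge of length $h(p)$ to each $p$.

We maintain a set $F$ of purchased edges, initially empty. It plays the role of the transfer forest, and cycles in it are harmless. Let $d_F$ be the shortest-path distance when the edges of $F$ have length zero, and let $h_F(p)=d_F(p,o)\le h(p)$. To *link* $p$ and $q$ is to add a $d_F$-shortest path between them to $F$. This increases the length of $F$ by $d_F(p,q)$.

We also maintain a contracted graph $G$, initially $X$ with $\ell=d$. Every node $v$ has a *base point* in its part, which is used to evaluate $d_F$ and $h_F$ at $v$. It also has a radius $t_v$, initially $0$. With $\alpha=\kappa/40$ and $c=\alpha/18$, the following invariants hold:

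(I1) Every point of $v$ is within $d_F$-distance $t_v$ of its base point.

(I2) Every edge $e=uv$ has $\ell_e\ge\max\{d_F(u,v),\,t_u+t_v,\,d_{\min}\}$.

(I3) If $t_v>0$, then $x(\delta(v))\le c$.

In particular, $d_F\le d_G$. For $t_v>0$, the *stubs* of $v$ are the initial segments of length $t_v$ of its edges, and its *halo* is $B_G(v,2t_v)$. A position is *free* if it lies in no halo.

Finally, we maintain disjoint *active sets* of nodes, initially none. The nodes of an active set are at $d_F$-distance zero from each other. Let $A(u)$ be the minimum of $h_F(u)$ and the $d_G$-distance from $u$ to an active node.

The algorithm runs in rounds $j=0,1,\dots$ with scales $R=R_j=20^jd_{\min}/3$. The last round is the first with $R\ge\Delta$. For an active set $U$, let $\theta_U(p)$ be the least length of the free part of a path from $\{q:d_G(q,U)\le2R\}$ to the position $p$. The *shell* of $U$ consists of the free positions with $0<\theta_U<R/2$.

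**Algorithm 1** One round at scale $R$.

*Growth.* As long as possible, apply the first applicable rule.

1. If points $p,q$ satisfy $h_F(p)>0$, $d_F(p,q)\le h_F(p)/4$, and $d(p,q)>h(p)/2$, link $p$ to $q$ and to $o$.
2. If a node $u$ has $0<h_F(u)\le20t_u$, link it to $o$.
3. If two active sets are within $d_G$-distance $20R$, link and unite them. If an active set has $h_F\le20R$, link it to $o$ and deactivate it.
4. If a node $u$ has $A(u)>2R$ and $\nu(B_G(u,R))>\alpha R$, activate $\{u\}$.
5. If, for an active set $U$, some position $p$ has $d_G(p,U)\ge3R$ and $\theta_U(p)<R/2$, extend $U$ as described below.

*Contraction.* Contract every active set whose shell has measure at most $cR/2$, as described below. The other active sets *survive* into the next round.

**Extending an active set.** Nodes created in earlier rounds have $t_v\le9R/20$, so halos have radius less than $R$. In rule 5, there is a path with free length below $R/2$ that runs from distance $2R$ to distance $3R$ from $U$ and stays between these distances.

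Follow this path. Whenever it enters the halo of a new node $v$, go through $v$ directly to its last position in that halo. The resulting walk visits a set $V'$ of distinct nodes in this way, and its length is between $R$ and $R/2+4t(V')$. Hence $R\le8t(V')$.

Link $U$ and the nodes of $V'$ in this order, and add $V'$ to $U$. The cost is at most
$$2R+R/2+4t(V')\le24\,t(V').$$
The nodes of $V'$ are at distance between $R$ and $4R$ from $U$. Since rule 3 is not applicable, they are not active and have $h_F>0$. So they have never been active before.

**Contracting an active set.** The function $\theta_U$ is 1-Lipschitz and constant on each halo. By averaging over the shell, there is a level $l\in(0,R/2)$, not attained at any node, such that the edges meeting $\{\theta_U=l\}$ have total weight at most $c$.

The region $\{\theta_U<l\}$ contains everything within distance $2R$ of $U$. It lies within distance $3R$ of $U$, as rule 5 is not applicable. Each halo is inside the region or disjoint from its closure.

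Let $Z$ be the set of nodes in the region. Replace $Z$ by one inactive node of radius $9R$, with a base point taken from $U$, and delete the edges inside $Z$. An edge leaving $Z$ meets the region in an initial segment. Replace this segment by a stub of length $9R$.

The replaced segment has length at most $6R$, since it lies within distance $3R$ of the node set $U$. So the edge gets longer by at least $3R$, and (I1)–(I3) are preserved. Regions contracted in the same round are more than $14R$ apart and do not interact.

All steps take polynomial time. There are polynomially many rounds, each rule applies $O(|X|)$ times per round, and $\theta_U$ is piecewise linear with polynomially many pieces.

### 4.2. Cost and sparsity

**Lemma 4.1.** *The final length of $F$ and the sum $t_{\rm all}$ of the radii of all nodes ever created are both $O(D)$.*

*Proof.* Let $N_j$ count the sets that survive round $j-1$ or are activated in round $j$, and put $W=\sum_jN_jR_j$. Then $t_{\rm all}\le9W$. Charge each activation to its ball $B_G(u,R)$ and each survival to its shell.

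No position is charged twice. To see this, call a node *anchored* if it is active or has $h_F=0$. During growth at scale $R$, every charged position that still exists is within distance $R$ of an anchored node. This invariant passes to the next round: if the node's active set is contracted, the position is deleted, and otherwise the connecting path is untouched. A newly charged shell is within $3R\le R_{j+1}$ of its surviving set.

On the other hand, a newly charged ball or shell is more than $R$ away from all nodes anchored at that moment. Shells of the same round are disjoint. So all charges are disjoint.

Shells contain no stubs, so their total measure is at most $D$. All positions ever present have total measure at most $D+c\,t_{\rm all}$. Therefore
$$W\le\frac{40D}c+\frac{D+9cW}\alpha=\frac{40D}c+\frac D\alpha+\frac W2,$$
and $W=O(D)$. Rules 2, 3, and 5 cost at most $20t_{\rm all}$, $20W$, and $24t_{\rm all}$, respectively.

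An application of rule 1 costs at most $5h(p)/4$. Its path from $p$ to $q$ avoids $o$, has true length above $h(p)/2$, and has $d_F$-length at most $h(p)/4$. So it contains edges of $F$ of total length at least $h(p)/4$, and we charge these. Their $d_F$-distance from $o$ is positive before and zero afterwards. Hence they are charged only once, and edges bought by rule 1 are never charged. So rule 1 costs at most five times as much as the other rules. ∎

At the end of a growth phase, rule 1 is not applicable. By the definition of $h$, this has the following consequence:

(★) If $h_F(p)>0$, then all points $q$ with $d_F(p,q)\le h_F(p)/4$ lie in $B(p,h(p)/2)$, and their total slack is below $\frac1{32}$.

**Lemma 4.2.** *At the end of the growth phase of round $j$, the function $H=\min\{A/40,R_j\}$ is 1-Lipschitz and satisfies (3.2).*

*Proof.* The Lipschitz property follows from $d_F\le d_G$. Let $H(u)>0$. By rule 2, $t_u<h_F(u)/20$. Every other node $v\in B_G(u,H(u))$ has $t_v\le H(u)$ by (I2). By (I1), all points of these nodes are within $d_F$-distance $h_F(u)/20$ of the base point of $u$. So (★) gives the bound on $w$.

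For the bound on $\nu$, we show that
$$i\le j\ \text{ and }\ A(u)>2R_i\quad\Longrightarrow\quad\nu(B_G(u,R_i))\le2\alpha R_i. \tag{4.1}$$

If $u$ was created in round $i$ or later, the ball lies in the stubs of $u$, and (I3) suffices. Otherwise, $A(u)>2R_i$ already held at the end of growth in round $i$. Indeed, once $A(u)\le2R_i$ holds from that round on, it persists for as long as $u$ exists: a nearby active set stays nearby, is linked to $o$, or absorbs $u$ when contracted. By rule 4, the ball had measure at most $\alpha R_i$ at that time.

A subsequent contraction can enlarge the ball only by pieces of new stubs, of total measure at most $cR_i$. Suppose this happens for a new node $v$. The ball then lies in $B_G(v,t_v+2R_i)$, and hence in the halo of $v$. Other contractions of the same round are too far away to affect it. Later ones either avoid this halo or absorb it together with $u$. So the ball is enlarged at most once, which proves (4.1).

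Given $0<r\le H(u)$, take the least $i$ with $R_i\ge r$. If $i\ge1$, then $R_i<20r\le A(u)/2$, and (4.1) gives $\nu(B_G(u,r))\le40\alpha r=\kappa r$. If $i=0$, then $A(u)\ge d_{\min}>2R_0$, so (4.1) applies, and the measure of the ball is linear in $r$ on $[0,R_0]$. ∎

## 5. Constructing good backbones

### 5.1. Transferring the remainders

We now modify $y$ and $w$ so that rounding any single entry upwards causes only a cheap deficit.

**Lemma 5.1.** *One can compute $y'\in\mathbb R^X$ and $w'\in\mathbb R^X_{\ge0}$ with the same totals as $y$ and $w$ such that, for $h'(p)=\operatorname{rad}_{w'}(p,\frac1{32})$,*
$$\|y-y'\|+\|w-w'\|+\sum_ph'(p)\operatorname{def}(y'_p,\,y'_p+w'_p)=O(D).$$

*Proof.* Let $\|\xi\|_F$ be the least $d_F$-cost of a flow with divergence $\xi$ on $X$ and no constraint at $o$. By duality, it is the maximum of $\langle\pi,\xi\rangle$ over all $\pi$ that are 1-Lipschitz for $d_F$ and vanish at $o$. It can only decrease as $F$ grows. We view the remainders $\sigma$ as a vector on the base points. Initially, $y-\sigma$ is integral.

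**Contracted regions.** When an active set $U$ is contracted with node set $Z$, move all remainders of $Z$ to the new base point. Up to an integer, this produces the remainder of the new node.

The cost is the maximum of $\sum_{v\in Z}\pi(v)\sigma_v$ over all $\pi$ that are 1-Lipschitz for $d_F$ and vanish on $U$. On $Z$ we have $|\pi|\le d_G(\cdot,U)=A=40H\le3R$. With $\pi$ restricted to $Z$, write
$$\langle\pi,\sigma\rangle=\langle\pi^+,\sigma\rangle+\langle(-\pi)^+,-\sigma-w\rangle+\langle(-\pi)^+,w\rangle .$$
By Lemmas 3.2 and 4.2 and $x(\delta(Z))\le c$, the first two terms are $O(\nu[Z]+R)$. All points of $Z$ are within $d_F$-distance $4R$ of $U$, where $h_F>20R$. So by (★), the last term is at most $3R/32$.

The edges inside $Z$ are then deleted. Hence these costs sum to $O(D+t_{\rm all})=O(D)$ over all contractions.

**The final graph.** After the last round there are no active sets, and $H=h_F/40$. Remainders of nodes with $h_F=0$ can be sent to $o$ for free. Let $P$ be the set of the other nodes.

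Apply Lemma 3.2 to the whole graph. It bounds both $\langle\pi,\sigma\rangle$ and $\langle\pi,-\sigma-w\rangle$ by $O(D)$ for all $\pi\ge0$ that are 1-Lipschitz for $d_F$ and vanish at $o$. By duality, the first bound gives a vector $\zeta\le0$ on $P$ with $\|\sigma-\zeta\|_F=O(D)$.

The second bound then also holds for $-\zeta-w$. By duality again, there is a transportation plan of $d_F$-cost $O(D)$ that meets the demands $(-\zeta-w)^+$ on $P$. It uses the supplies $(\zeta+w)^+\le w$ on $P$ and an unlimited supply at $o$.

Replace every shipment from $v$ to $v'$ with $d_F(v,v')>h_F(v)/20$ by a shipment from $o$. This multiplies its cost by at most 21. Now carry out the plan as follows:

- Collect the slack of each $v\in P$ at its base point, at $d_F$-cost at most $t_v$.
- For shipments between nodes, move slack.
- For shipments from $o$, increase $\zeta$ at the receiving node.

Let $w'$ be the resulting slack, and extend $\zeta$ by zero to $X$. Then $\zeta\le0\le\zeta+w'$ everywhere. Moreover, we have found an integral vector $m$ with $\|y-m-\zeta\|_F=O(D)$.

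**The true cost of moving slack.** By rule 2 and the choice of shipments, each piece of slack moves in total from some $p$ to some $q$ with $d_F(p,q)\le h_F(p)/8$, where $h_F(p)>0$. Route it on a $d_F$-shortest path, which avoids $o$.

If this path visits $p'$, then $h_F(p')>0$ and $d_F(p',p)\le h_F(p')/4$. By (★), every edge of $F$ therefore carries at most $\frac1{32}$. So $\|w-w'\|=O(D)$ by Lemma 4.1.

Also $d(p,q)\le h(p)/2$ by (★). Thus the slack of $B(u,h(u))$ stays in $B(u,2h(u))$, and $h'\le2h$.

**The true cost of moving $y$.** Take a flow attaining $\|y-m-\zeta\|_F$ and reduce its value on every edge of $F$ modulo 1. This changes $m$ by an integral vector. By Lemma 4.1, the true cost of the resulting flow $g$ is $O(D)$.

Obtain $y'$ from $y$ by applying $g$ only on the edges inside $X$. Then $y'_p=m_p+\zeta_p+g_{p\to o}$, and
$$\|y-y'\|+\sum_ph(p)\,|g_{p\to o}|=O(D).$$
Since $\operatorname{def}(m_p+\zeta_p,\,m_p+\zeta_p+w'_p)=0$, we get $\operatorname{def}(y'_p,y'_p+w'_p)\le2|g_{p\to o}|$. ∎

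### 5.2. Choosing the laminar family

*Proof of Theorem 2.3.* Take $y',w',h'$ from Lemma 5.1. Put $s'=y'+w'$, $\hat h(p)=\operatorname{rad}_{w'}(p,1)$, and $\varepsilon=1/1000$. By (2.1), $\|s-s'\|=O(D)$.

A set with slack at least 1 has no deficit after rounding. Lemma 5.1 pays for moving deficits over distance $h'$. We use a single-linkage hierarchy to bridge the scales between $h'$ and $\hat h$.

**Components.** Scan the points by increasing $h'$, and select *hubs* $v$ with pairwise disjoint balls $B(v,h'(v))$. Then
$$r(p):=\min_{v\text{ hub}}\big(d(p,v)+h'(v)\big)\le3h'(p).$$
At time $r\ge0$, join each hub $v$ to all points $p$ with $d(p,v)+h'(v)\le r$. The connected components, over all times, form a laminar family.

If $r<\varepsilon\hat h(p)$, the component of $p$ has diameter at most $62r$. Otherwise it has at least 32 hubs with $h'\le r$, and by connectivity 32 such hubs lie within $63r$ of $p$. Their balls give $w'(B(p,64r))\ge1$, which contradicts $64r<\hat h(p)$.

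Call a component *small at time $r$* if $r<\varepsilon\hat h(p)$ for all its points $p$. Let $\operatorname{len}(S)$ be the length of time during which $S$ is a small component. The *blocks* are the maximal sets among small components and singletons. They partition $X$, and the block containing $p$ has diameter at most $\hat h(p)/16$.

For a block $P$, let $r_P$ be the first time at which the component containing $P$ is not small. This component has a point $q$ with $\varepsilon\hat h(q)\le r_P$. If $p\in P$ has $r_P<\varepsilon\hat h(p)$, the diameter bound gives $\hat h(q)\ge\hat h(p)/2$. In all cases,
$$\hat h(p)\le2r_P/\varepsilon\qquad\text{for }p\in P. \tag{5.1}$$

**Cores.** Scan the points by increasing $\hat h$. Select $v$ if $d(v,v')>3\hat h(v)+3\hat h(v')$ for all previously selected $v'$. Every $p$ then has a selected point $v(p)$ with $\hat h(v(p))\le\hat h(p)$ and $d(p,v(p))\le6\hat h(p)$.

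The *core* of a selected point $v$ is the union of the blocks meeting $B(v,\hat h(v))$. It lies in $B(v,2\hat h(v))$, so the cores are disjoint. Each core has slack at least 1 or equals $X$.

Every $p$ in the core of $v$ satisfies $\hat h(v)\le6\hat h(p)$. This is clear if $v(p)=v$. Otherwise it follows from $3\hat h(v)<d(v,v(p))\le2\hat h(v)+6\hat h(p)$.

Pick a point $p$ in each block outside the cores. In order of increasing $\hat h(p)$, add the block to the core of $v(p)$, and record each intermediate set. The set recorded when adding the block of $p$ lies in $B(v(p),7\hat h(p))$.

Let $\mathcal L$ consist of the singletons, the small components, the original cores, the recorded sets, and $X$. This family is laminar.

**The function $\Phi$.** Let $m$ be as in Definition 2.2. Go through $\mathcal L$ from the bottom up. In each set, cancel the remaining deficits of $s'-m$ against the remaining surpluses. The deficit left in $S$ is then $(m(S)-s'(S))^+$. It is zero for $X$ and for every set with slack at least 1, and hence for all cores and recorded sets.

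A unit of deficit cancelled in a small component formed at time $r$ costs at most $62r$. It was present in a small component throughout $[0,r)$. A unit left in a block $P$ was present throughout $[0,r_P)$. It is cancelled in the next larger set, at cost $O(r_P)$ by (5.1). Thus, for an absolute constant $C_0$,
$$T(m)\le\|s-s'\|+C_0\sum_{S\in\mathcal L}\operatorname{len}(S)\,(m(S)-s'(S))^+ .$$
Define $\Phi$ by replacing each positive part with an affine function of $m(S)$ that agrees with it at $\lfloor y'(S)\rfloor$ and $\lceil y'(S)\rceil$. Then $(y',\mathcal L,\Phi)$ is a backbone.

**The value $\Phi(y')$.** We must bound $\sum_S\operatorname{len}(S)\operatorname{def}(y'(S),s'(S))$. Before time $r(p)\le3h'(p)$, the point $p$ is a singleton. By Lemma 5.1, these periods contribute $O(D)$.

For the remaining periods, test (2.2) for all $S\in\mathcal L$. Let $\bar x$ be $x$ plus the absolute values of optimal flows for $\|y-y'\|$ and $\|s-s'\|$. Since def is 1-Lipschitz in each argument,
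$$\operatorname{def}(y'(S),s'(S))\le\bar x(\delta(S)).$$
From time $r(p)+d(p,q)$ on, $p$ and $q$ are joined to a common hub. So after time $r(p)$, the edge $pq$ leaves the component of $p$ for a duration of at most $d(p,q)$. The remaining periods therefore contribute at most $2\sum_e\bar x_ed_e=O(D)$. ∎

## 6. Realizing a backbone with representative centers

It remains to meet the quotas while keeping $\sum_pd(p,C)$ small. We use the filtering of Charikar et al. (2002) and the paired bundles of Charikar and Li (2012), and place them in one flow network with the backbone.

*Proof of Lemma 2.4.* Let $\operatorname{av}(p)=\sum_iz_{ip}d(i,p)$. These values sum to $LD$. Scan the points by increasing av. A point $p$ *follows* an earlier leader within distance $4\operatorname{av}(p)$ if there is one. Otherwise it becomes a *leader* and follows itself.

For a leader $v$, let $N_v$ be its number of followers, $e_v$ its distance to the nearest other leader, and $O_v=\{i:d(i,v)<e_v/2\}$. The sets $O_v$ are disjoint, and $q_v=\sum_{i\in O_v}z_{iv}$ satisfies
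$$(1-q_v)\,e_v\le2\operatorname{av}(v),\qquad q_v\ge\tfrac12. \tag{6.1}$$
If there is only one leader, we set $O_v=X$ and $e_v=0$, and fix the variable $\hat q_v$ below to 1.

Clearly $\sum_vN_v\operatorname{av}(v)\le LD$. We also need
$$\sum_v\operatorname{av}(v)\le10D. \tag{6.2}$$
For $i\in O_v$ and any $p$, we have $\operatorname{av}(v)\le d(i,p)+4\operatorname{av}(p)$. This is immediate if $p$ follows $v$. Otherwise it follows from $4\operatorname{av}(v)<e_v\le e_v/2+d(i,p)+4\operatorname{av}(p)$. Multiply by $z_{ip}$, sum, and use $\sum_{i\in O_v}\sum_pz_{ip}\ge Ly(O_v)\ge L/2$. This gives (6.2).

Scan the leaders by increasing $e_v$. If $v$ and its nearest other leader $v'$ are both unpaired, form the ordered pair $(v,v')$. If $C$ meets $O_v\cup O_{v'}$ for every pair, then every leader $u$ has $d(u,C)\le3e_u$. This is because $u$ or its nearest other leader belongs to a pair of length at most $e_u$.

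Consider the following network.

- The source has an arc to each group $X_j$, with bounds $[a_j,b_j]$. Each group has an arc with bounds $[0,1]$ to a *candidate node* for each of its points.
- The candidate node of $i$ has a free arc to the node $\{i\}\in\mathcal L$. If $i\in O_v$, it also has an arc of cost $(N_v+L)\,d(i,v)$ to a *bundle node* for $v$.
- The bundle node of $v$ has one outgoing arc, with flow $\hat q_v\in[0,1]$ and cost $(3N_v+L)\,e_v(1-\hat q_v)$. It leads to $\{v\}$ if $v$ is unpaired, and otherwise to a node for its pair.
- The node of the pair $(v,v')$ sends exactly 1 to $\{v\}$, and between 0 and 1 to $\{v'\}$.
- Any two singletons $\{p\},\{q\}$ are joined in both directions by uncapacitated arcs of cost $L\,d(p,q)$.
- Each $S\in\mathcal L$ has an arc to its parent in $\mathcal L$ (to the sink, if $S=X$), with the possibly negative bounds $\lfloor y'(S)\rfloor$ and $\lceil y'(S)\rceil$.

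Let $m$ be the vector of flows from the singletons to their parents. We add $L\,\Phi(m)$ to the objective.

There is a cheap fractional flow. Send $y_i$ to candidate $i$. If $i\in O_v$, forward $z_{iv}$ to the bundle node, and forward the rest to $\{i\}$. The pair constraints hold by (6.1). The vector arriving at the singletons is within $\|\cdot\|$-distance $3\sum_v\operatorname{av}(v)$ of $y$, and we route it to $y'$. By (6.1), (6.2), and the assumption on the backbone, the objective is $O(LD)$.

All bounds are integral and the objective is affine, so we can compute an integral flow of objective $O(LD)$. Its candidates form a set $C$ of $k$ points that satisfies the quotas and meets $O_v\cup O_{v'}$ for every pair.

The terms of the objective involving $N_v$ bound $\sum_vN_v\,d(v,C)$, so $\sum_pd(p,C)=O(LD)$. The other arc costs bound $L\|\mathbf 1_C-m\|$. Here a unit passes from the bundle of $v'$ to $\{v\}$ only if $\hat q_v=0$, and then the term $Le_v$ pays for it. Hence
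$$L\cdot T(\mathbf 1_C)\le L\|\mathbf 1_C-m\|+L\,\Phi(m)=O(LD),$$
and Observation 2.1 gives the required assignment. ∎
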